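\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}

\numberwithin{equation}{section}

\newtheorem{teo}{Theorem}[section]
\newtheorem{lemma}[teo]{Lemma}
\theoremstyle{definition}
\newtheorem{re}[teo]{Remark}

\DeclareMathOperator{\EE}{\mathbb{E}}
\DeclareMathOperator{\PP}{\mathbb{P}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\integer}{\mathbb{Z}}

\title{\bf A Short Proof of Propagation of Chaos\\ for the Repeated Balls-into-Bins Process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
  Consider $L$ bins containing finitely many balls.
  In every round each non-empty bin releases one ball, which falls into a uniformly chosen bin.
  Cancrini and Posta showed that, from exchangeable and chaotic initial states, this process propagates chaos on finite time intervals as $L\to+\infty$.
  We give a short proof of their theorem under the same hypotheses.
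  When the number of thrown balls is replaced by a Poisson variable the bins evolve independently, and one deterministic inequality compares the two systems.
  For i.i.d.\ initial occupation numbers the argument also shows that the law of $n$ bins at time $t$ is within $nt/\sqrt L$ of its limit in total variation.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Take $L$ bins and distribute finitely many balls among them.
In every round each non-empty bin releases one ball, and the released balls are thrown back independently and uniformly.
The occupation numbers form a Markov chain, the \emph{Repeated Balls-into-Bins} (RBB) process of Becchetti et al.\ \cite{BCNPP}, which models a closed network of queues served in parallel.

Cancrini and Posta \cite[Theorem 3.1]{CP1} proved \emph{propagation of chaos} for this chain.
If the initial occupation numbers are exchangeable and asymptotically i.i.d.\ as $L\to+\infty$, then on any finite time interval any fixed number of bins behave in the limit as independent copies of a \emph{nonlinear process}.
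Their proof is an induction in time on the joint characteristic functions of the paths.
At each step the inductive hypothesis gives concentration of the fraction of non-empty bins, which is then used to take the limit of a multinomial characteristic function with a random exponent.
In \cite{CP2} the same authors treat more general reassignment rules and obtain a rate for the empirical measure, assuming bounded mean occupation and a rate at time zero.
That proof is again inductive, and for the RBB process it requires a total variation estimate between multinomial and Poisson laws.
Baccelli, Davydov and Taillefumier \cite{BDT} treat a related class of networks by an induction similar to that of \cite{CP1}, with generating functions.

In this paper we prove the theorem of \cite{CP1} by a direct comparison.
We run a second system with the same initial state and the same list of destinations, in which the number of balls thrown in each round is an independent Poisson variable.
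Its bins do not interact, so it propagates chaos.
In each round the $\ell^1$ distance between the two systems grows at most by the absolute change in the total number of balls of the second one, and a second moment computation shows that this has mean $o(L)$.
Thus no characteristic function and no Poisson limit theorem is needed, and asymptotic independence does not have to be carried from one time to the next.
For i.i.d.\ initial states the same lines give an error bound which is linear in time.

The tools are classical.
Coupling a particle system with copies of its nonlinear limit is the method presented by Sznitman \cite{Sz}; see \cite{ADF} for diffusions with simultaneous jumps.
Throwing a Poisson number of balls is a standard device for occupancy problems \cite[Chapter 5]{MU}.
To bound the maximum load, the RBB process is already compared in \cite{BCNPP} with a process (\emph{Tetris}) in which the number of thrown balls does not depend on the state.
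Monotonicity of the RBB dynamics is used in \cite[Lemma 4.1]{CP3}, and the idea behind our Lemma~\ref{le:dist}, that monotone mass-preserving maps do not increase $\ell^1$ distances, is that of Crandall and Tartar \cite{CT}.
The second moment computation is the usual one, which in \cite{CP1} is applied to the interacting system.
Our contribution is to combine these tools; no result of the cited works is used in the proofs.

Section~\ref{sec:con} constructs the processes and proves the comparison inequality.
Section~\ref{sec:cp} contains the theorem and the error bound.

\section{Construction and comparison of the processes}
\label{sec:con}

We first recall the two processes of \cite{CP1} and then introduce the auxiliary one.
For $x\in\integer^L$ we write
\begin{equation*}
  \|x\|:=\sum_{k=1}^L|x_k|,\qquad
  w(x):=\big(\ind(x_k>0)\big)_{k=1}^L,\qquad
  W(x):=\|w(x)\|.
\end{equation*}
A Poisson variable with mean $0$ is identically $0$.

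\subsection{The RBB and the nonlinear processes}

Let $\eta^L(0)$ be a random element of $\integer_+^L$.
Independently of it, let $U_{t,j}$, $t\geq0$, $j\geq1$, be i.i.d.\ and uniform on $\{1,\dots,L\}$.
We regard $U_{t,j}$ as the destination of the $j$-th ball thrown in round $t$.
The first $m$ balls produce the arrival vector $B_t(m)\in\integer_+^L$ with components
\begin{equation*}
  B_t(m)_k:=\#\{j\leq m:\ U_{t,j}=k\},
\end{equation*}
which is multinomial with parameters $m$ and $(1/L,\dots,1/L)$.
The RBB process is given by
\begin{equation}
  \label{eq:rbb}
  \eta^L(t+1):=\eta^L(t)-w(\eta^L(t))+B_t\big(W(\eta^L(t))\big).
\end{equation}

Let $\mu$ be a probability measure on $\integer_+$.
The nonlinear process with initial law $\mu$ is given by $\eta(0)\sim\mu$ and
\begin{equation}
  \label{eq:nl}
  \eta(t+1):=\eta(t)-\ind(\eta(t)>0)+N_t,
\end{equation}
where $N_t$ is independent of $\eta(0),N_0,\dots,N_{t-1}$ and is Poisson with mean $\rho(t):=\PP(\eta(t)>0)$.
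From now on $\mu$ is fixed, so that $(\rho(t))_{t\geq0}$ is a fixed sequence of numbers in $[0,1]$.

\subsection{The Poissonized process}

Let $K_t$, $t\geq0$, be Poisson variables with means $L\rho(t)$, independent of each other and of all the variables above.
Define $\zeta^L(0):=\eta^L(0)$ and
\begin{equation}
  \label{eq:poi}
  \zeta^L(t+1):=\zeta^L(t)-w(\zeta^L(t))+B_t(K_t).
\end{equation}
The components of $B_t(K_t)$ are independent Poisson variables with mean $\rho(t)$, because for $b\in\integer_+^L$ with $\|b\|=m$
\begin{equation*}
  \PP(B_t(K_t)=b)
  =e^{-L\rho(t)}\frac{(L\rho(t))^m}{m!}\cdot\frac{m!}{L^m\,b_1!\cdots b_L!}
  =\prod_{k=1}^Le^{-\rho(t)}\frac{\rho(t)^{b_k}}{b_k!}.
\end{equation*}
These vectors are independent of each other and of $\eta^L(0)$.
Hence, \emph{given $\eta^L(0)$, the components of $\zeta^L$ are independent, and the $k$-th one follows the recursion \eqref{eq:nl} from $\eta_k^L(0)$, with the fixed means $\rho(t)$}.

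The next lemma bounds the distance between the two systems in terms of the Poissonized one alone.

\begin{lemma}
  \label{le:dist}
  For every $t\geq0$ and every realization,
  \begin{equation*}
    \|\eta^L(t)-\zeta^L(t)\|\leq\sum_{s=0}^{t-1}\big|W(\zeta^L(s))-K_s\big|.
  \end{equation*}
\end{lemma}

\begin{proof}
  Put $x:=\eta^L(s)$ and $y:=\zeta^L(s)$.
  The maps $a\mapsto\ind(a>0)$ and $a\mapsto a-\ind(a>0)$ are nondecreasing on $\integer_+$ and their sum is the identity, so
  \begin{equation*}
    \|(x-w(x))-(y-w(y))\|=\|x-y\|-\|w(x)-w(y)\|.
  \end{equation*}
  Since $\|w(x)-w(y)\|\geq|W(x)-W(y)|$ and $\|B_s(m)-B_s(m')\|=|m-m'|$, subtracting \eqref{eq:poi} from \eqref{eq:rbb} gives
  \begin{align*}
    \|\eta^L(s+1)-\zeta^L(s+1)\|
    &\leq\|x-y\|-|W(x)-W(y)|+|W(x)-K_s|\\
    &\leq\|x-y\|+|W(y)-K_s|.
  \end{align*}
  Sum over $s<t$ and recall that $\zeta^L(0)=\eta^L(0)$.
\end{proof}

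\section{Propagation of chaos}
\label{sec:cp}

We can now prove Theorem 3.1 of \cite{CP1}.
As there, no moment assumption is made on the initial state.

\begin{teo}
  \label{teo:main}
  Suppose that $\eta^L(0)$ has exchangeable components for every $L$, and that there is a probability measure $\mu$ on $\integer_+$ such that
  \begin{equation}
    \label{eq:hyp}
    \lim_{L\to+\infty}\PP\big(\eta_1^L(0)=a_1,\dots,\eta_n^L(0)=a_n\big)=\prod_{k=1}^n\mu(\{a_k\})
  \end{equation}
  for all $n\geq1$ and $a_1,\dots,a_n\in\integer_+$.
  Let $\eta$ be the nonlinear process with initial law $\mu$.
  Then the paths $\eta_1^L,\dots,\eta_L^L$ are exchangeable, and for all $n\geq1$, $T\geq0$ and all bounded functions $\Phi_1,\dots,\Phi_n$ of a path at times $0,\dots,T$,
  \begin{equation}
    \label{eq:main}
    \lim_{L\to+\infty}\EE\Big[\prod_{k=1}^n\Phi_k(\eta_k^L)\Big]=\prod_{k=1}^n\EE\big[\Phi_k(\eta)\big].
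  \end{equation}
\end{teo}

\begin{proof}
  Relabel the bins by a permutation, both in $\eta^L(0)$ and in the destinations $U_{t,j}$.
  This leaves the joint law of $\eta^L(0)$, $(U_{t,j})$ and $(K_t)$ unchanged, and it relabels $\eta^L$ and $\zeta^L$ in the same way.
  So the pairs of paths $(\eta_k^L,\zeta_k^L)$, $k=1,\dots,L$, are exchangeable.

  We first check \eqref{eq:main} with $\zeta^L$ in place of $\eta^L$.
  Let $\varphi_k(a)$ be the expectation of $\Phi_k$ for the recursion \eqref{eq:nl} started from $a$, with the fixed means $\rho(t)$.
  Conditioning on $\eta^L(0)$ we find
  \begin{equation}
    \label{eq:free}
    \EE\Big[\prod_{k=1}^n\Phi_k(\zeta_k^L)\Big]
    =\EE\Big[\prod_{k=1}^n\varphi_k(\eta_k^L(0))\Big]
    \longrightarrow\prod_{k=1}^n\int\varphi_k\,d\mu
    =\prod_{k=1}^n\EE\big[\Phi_k(\eta)\big].
  \end{equation}
  The limit follows from \eqref{eq:hyp}, because the $\varphi_k$ are bounded and, on a countable set, pointwise convergence of probability measures to a probability measure implies convergence in total variation (Scheff\'e's lemma).

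  Next fix $s$ and put $X_k:=\ind(\zeta_k^L(s)>0)-\rho(s)$.
  Then $|X_k|\leq1$, and $\EE[X_1X_2]\to0$ by \eqref{eq:free} with $n=2$ and the definition of $\rho(s)$.
  The variable $K_s$ is independent of $\zeta^L(s)$ and has mean and variance $L\rho(s)$, so
  \begin{equation}
    \label{eq:var}
    \begin{split}
      \EE\big[(W(\zeta^L(s))-K_s)^2\big]
      &=L\rho(s)+\EE\big[(X_1+\dots+X_L)^2\big]\\
      &=L\rho(s)+L\EE[X_1^2]+L(L-1)\EE[X_1X_2]=o(L^2).
    \end{split}
  \end{equation}
  In particular $\EE|W(\zeta^L(s))-K_s|=o(L)$.
  Distinct integers differ by at least $1$, so exchangeability and Lemma~\ref{le:dist} give, for fixed $k$ and $t$,
  \begin{equation}
    \label{eq:diff}
    \PP\big(\eta_k^L(t)\neq\zeta_k^L(t)\big)
    \leq\frac{\EE\|\eta^L(t)-\zeta^L(t)\|}{L}
    \leq\frac1L\sum_{s=0}^{t-1}\EE\big|W(\zeta^L(s))-K_s\big|\longrightarrow0.
  \end{equation}
  Thus, with probability tending to $1$, $\eta_k^L(t)=\zeta_k^L(t)$ for all $k\leq n$ and $t\leq T$.
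  As the $\Phi_k$ are bounded, \eqref{eq:main} follows from \eqref{eq:free}.
\end{proof}

\begin{re}
  Suppose that the components of $\eta^L(0)$ are i.i.d.\ with law $\mu$.
  Then $\zeta_1^L,\dots,\zeta_L^L$ are independent copies of $\eta$, and the expectation in \eqref{eq:var} equals $L\rho(s)(2-\rho(s))\leq L$.
  So \eqref{eq:diff} gives
  \begin{equation*}
    \PP\big(\eta_k^L(t)\neq\zeta_k^L(t)\big)\leq\frac{t}{\sqrt L}
  \end{equation*}
  for every $\mu$, $t$ and $k\leq L$.
  By a union bound, the total variation distance between $n\leq L$ bins and $n$ independent copies of the nonlinear process is at most $nt/\sqrt L$ for the states at time $t$, and at most $nT(T+1)/(2\sqrt L)$ for the paths up to time $T$.
  For these initial states, therefore, the occupation numbers of $n$ fixed bins remain asymptotically independent at times $t=o(\sqrt L)$.
  The bound is not uniform in time, and we make no claim about chaoticity of the stationary measure, a question raised in \cite[Remark 3.2]{CP1}.
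\end{re}

\end{document}
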